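# A Short Proof of the Burst Erasure Bound for a 2D LDPC Code

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kamabe and Lu introduced a two dimensional LDPC code, built from cubes of odd prime side $p$, and stated that it corrects burst erasures of size $p\times(2p-1)$. Their argument is organized into seven lemmas. We prove the theorem from one counting lemma, under a weaker assumption on the number of parity checks. The proof shows that two rounds of iterative decoding suffice. We also show that neither side of the burst can be enlarged.

## I. Introduction

In two dimensional magnetic recording (TDMR) [2], one defect of the medium can erase a patch of bits spread over several tracks. Matcha et al. [3] designed a two dimensional LDPC code for such erasures. Their criterion for correcting a burst is that each erased bit lies in a parity check containing no other erased bit. Kumar and Garani [4] recently used this criterion to show that related codes correct bursts of size $p\times p$.

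Kamabe and Lu [1] modified the code of [3] and let bits recovered earlier help to recover the others. The main theorem of their contribution to the AEW11 proceedings, [1, Theorem 1], says that the modified code corrects bursts of size $p\times(2p-1)$. Their route consists of seven lemmas, several of which prescribe where the ones of a suitable check must fall. The printed text omits the proofs of these lemmas and the final deduction. We know of no other published proof.

In this paper we give a complete proof which counts the unsuitable checks instead of constructing a suitable one. An erased bit lies in $p$ checks, and any other erased bit spoils at most one of them. Moreover, all but $p-1$ erased bits are harmless, provided that we start in the middle of the burst.

The idea of decoding in stages is taken from [1], as is the observation that the rows of a burst do not interact [1, Lemma 8]. The count is the classical argument with orthogonal check sums [5], familiar from finite geometry codes [6] and their stopping sets [7]. Within one row the checks have the form of those of an array LDPC code [8]. Our contribution is to see that this count, applied in the right order, gives the whole theorem. No result from these works is assumed below.

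## II. Preliminaries

Let $p$ be an odd prime. The symbol $\equiv$ always denotes congruence modulo $p$.

A code word is a binary array $(x_{j,k})$ with $hp$ rows and $wp$ columns, indexed from 1. A *burst of size $m\times n$* is a set of positions $(j,k)$ for which $j$ lies in an interval of $m$ integers and $k$ lies in an interval of $n$ integers. The intervals may extend beyond the array. A code *corrects* a burst if every code word is determined by its bits outside the burst.

We cut each row into *segments* of $p$ positions. The $K$th segment occupies the columns $(K-1)p+1,\dots,Kp$, so column $k$ belongs to segment number $\lceil k/p\rceil$.

We identify a parity check with the set of positions that it involves. A check *isolates* an erased position if it contains that position and no other erased one. The erased bit is then the sum modulo 2 of the other bits of the check. One *round* of iterative decoding recovers all the positions that are currently isolated.

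## III. 2D-LDPC Code

### A. Construction of Matcha et al.

We follow the description in [1]. The indices of a $p\times p\times p$ cube are read modulo $p$. The basic cube $I_d$ has $I_d(i,j,k)=1$ when $i\equiv j\equiv k$, and zeros elsewhere. Two shifts act on a cube $T$ by

$$(P\circ T)(i,j,k)=T(i,j+1,k),\qquad (Q\circ T)(i,j,k)=T(i,j,k+1).$$

Take positive integers $c,h,w$, with $c$ a multiple of $p$. For $1\le I\le c$, $1\le J\le h$ and $1\le K\le w$, put the cube

$$P^{I}\circ Q^{b(I,J,K)}\circ I_d$$

at place $(I,J,K)$. This gives a binary solid $(g(i,j,k))$ of size $cp\times hp\times wp$. Each of its $cp$ *layers* is a parity check: the code consists of the arrays satisfying

$$\sum_{j,k}g(i,j,k)\,x_{j,k}=0 \pmod 2,\qquad 1\le i\le cp.$$

The code of Matcha et al. corresponds to $b(I,J,K)=\lfloor (I-1)/p\rfloor JK$.

### B. Code of Kamabe and Lu

Let $\phi(x)$ be the element of $\{1,\dots,p-1\}$ congruent to $x$ modulo $p-1$. The code $C$ of [1] corresponds to

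$$b(I,J,K)=\left\lfloor \frac{I-1}{p}\right\rfloor\phi(J)\phi(K).$$

From now on $g$ denotes the solid defining $C$.

## IV. Burst Erasure Correction

We begin by listing the layers. Put $\sigma(x)=\phi(\lceil x/p\rceil)$, and note that $1\le\sigma(x)\le p-1$. With $I=\lceil i/p\rceil$, the definition says that $g(i,j,k)=1$ exactly when

$$i\equiv j+I\equiv k+\left\lfloor\frac{I-1}{p}\right\rfloor\sigma(j)\sigma(k).$$

Hence every layer is a set of the form

$$L(u,v,t)=\{(j,k): j\equiv u,\ \ k+t\,\sigma(j)\sigma(k)\equiv v\},\tag{1}$$

where $u,v$ are residues modulo $p$ and $0\le t\le p-1$.

Conversely, if $c\ge p^2$, then every set (1) is a layer. Indeed, choose $I\in\{tp+1,\dots,tp+p\}$ with $I\equiv v-u$, and then choose $i\in\{(I-1)p+1,\dots,Ip\}$ with $i\equiv v$. We have $i\le p^3\le cp$, and layer $i$ is $L(u,v,t)$.

We can now state the theorem.

*Theorem 1:* If $c\ge p^2$, then $C$ corrects every burst of size $p\times(2p-1)$, and two rounds of iterative decoding suffice.

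This contains [1, Theorem 1], where $c\ge p^3+p^2+p$ is assumed. By (1), the layers beyond the first $p^3$ only repeat earlier checks. The rate of $C$ is therefore at least $1-p/(hw)$, however large $c$ is.

The proof uses one lemma.

*Lemma 2:* Let $c\ge p^2$, let the set $E$ of erased positions be a burst of size $p\times(2p-1)$, and let $(j,k)\in E$. Suppose that row $j$ has fewer than $p$ erased positions outside the segment of $(j,k)$. Then some layer isolates $(j,k)$.

*Proof:* For $t=0,\dots,p-1$, the layer

$$L_t=L\bigl(j,\ k+t\,\sigma(j)\sigma(k),\ t\bigr)$$

contains $(j,k)$. Suppose that it also contains another position $(j',k')\in E$. Since $j'\equiv j$ and $|j'-j|<p$, we have $j'=j$. Then (1) gives

$$k'-k\equiv t\,\sigma(j)\bigl(\sigma(k)-\sigma(k')\bigr).\tag{2}$$

If $\sigma(k')=\sigma(k)$, then (2) gives $k'=k+mp$ for an integer $m$, and $p-1$ divides $m$ by the definition of $\sigma$. This is impossible, because $0<|k'-k|<2p\le p(p-1)$.

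So $\sigma(k')\ne\sigma(k)$. Consequently $(j,k')$ lies outside the segment of $(j,k)$. Also, the coefficient of $t$ in (2) is nonzero modulo $p$, so $k'$ determines $t$. There are fewer than $p$ possible values of $k'$, so at least one of $L_0,\dots,L_{p-1}$ contains no other erased position. $\square$

*Proof of Theorem 1:* An interval of $2p-1$ integers contains a set $S=\{(K-1)p+1,\dots,Kp\}$, since one of its first $p$ members is congruent to 1. Take such an $S$ inside the column interval of the burst. Each row has at most $p-1$ erased positions in columns outside $S$.

By Lemma 2, the first round recovers every erased position whose column is in $S$. At most $p-1$ erased positions then remain in each row. By Lemma 2 again, the second round recovers all of them. $\square$

For example, let $p=3$ and erase columns $3,\dots,7$ of row 1, so that $S=\{4,5,6\}$. The layers meet the erased columns in the following sets:

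$$\begin{aligned}
t=0:&\quad \{5\},\ \{3,6\},\ \{4,7\};\\
t=1:&\quad \{4\},\ \{3,5\},\ \{6,7\};\\
t=2:&\quad \{6\},\ \{3,4\},\ \{5,7\}.
\end{aligned}$$

The first round recovers columns 4, 5 and 6, and the second recovers columns 3 and 7.

The description (1) also shows that the theorem is sharp.

*Proposition 3:* For every $c$, the following hold.

1) If $w\ge2$, there is a burst of size $1\times 2p$ that $C$ does not correct.
2) If $h\ge2$, there is a burst of size $(p+1)\times p$ that $C$ does not correct.
3) If $w\ge2$, there is a burst of size $1\times(2p-1)$ that one round does not recover.

*Proof:* On a segment, $\sigma(k)$ is constant and $k$ runs through all residues modulo $p$. Hence $L(u,v,t)$ meets a segment of row $j$ exactly once if $j\equiv u$, and misses it otherwise.

It follows that the union of two distinct segments in congruent rows meets every layer in zero or two positions. This union is thus the support of a nonzero code word, which agrees with the zero word outside it. For 1), take the first two segments of row 1. For 2), take the first segments of rows 1 and $p+1$.

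For 3), erase columns $1,\dots,2p-1$ of row 1. Every layer through $(1,p+1)$ meets the first segment of that row, so no layer isolates $(1,p+1)$. $\square$

## V. Conclusion

We have derived the burst erasure bound of Kamabe and Lu from the single congruence (2) and the pigeonhole principle. The argument needs only the first $p^3$ layers, and it supplies a decoding order: first one full segment in each row, then everything else. For $h,w\ge2$, neither side of the $p\times(2p-1)$ burst can be increased, and the number of rounds cannot be reduced.
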